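# Gated Spectral Attention: A Node-by-Node Perspective on Graph Denoising and Neighborhood Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction for a given node requires an accurate estimate of that node's row of edge probabilities. For piecewise Lipschitz graphons, neighborhood smoothing estimates every row with mean squared error $\sqrt{\log n/n}$, but the optimal row-wise rate has remained unknown. We show that it is $n^{-2/3}+1/(n\delta)$, where $\delta$ is the length of the shortest piece, and that it is attained in polynomial time. The result extends to every smoothness and latent dimension. It follows from an oracle inequality that holds for every matrix of edge probabilities. Up to a constant factor and an additive logarithmic term, one estimator denoises each node as well as if its true nearest neighbors were known, whatever the rest of the graph looks like. The estimator is an attention layer with spectrally filtered scores and one gate per node. The gates solve a convex program, which keeps the filter low rank while preserving the rows that other rows can predict.

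## 1 Introduction

Estimating edge probabilities from one observed graph is a basic task in network analysis. Most of its theory concerns the error averaged over all pairs of nodes (Gao et al., 2015; Xu, 2018). An average can hide a complete failure on a small community, whereas a prediction is made for a particular node.

Zhang et al. (2017) therefore studied the error of the worst row. Their neighborhood smoothing estimator has mean squared error $O(\sqrt{\log n/n})$ on every row of a piecewise Lipschitz graphon, and they give a lower bound of order $(n\log n)^{-1/2}$. This leaves two questions. What is the optimal rate? And how much accuracy is lost because the neighbors of a node must be found from the noisy graph?

Neighborhood smoothing resembles the softmax attention in the work of Khalafi et al. (2026) on graph convolutional attention. They argue that attention scores should pass through a filter that depends on the observed spectrum, and that attention denoises by approximating a projection onto the clean eigenspace. Our estimator, a spectral projection for a single node, can be written in a similar form. The difficulty is that the spectrum belongs to the whole graph. Irregular nodes elsewhere can create many large eigenvalues, and each retained eigenvector lets more noise into the row of interest.

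The argument has four parts. We (i) define a local oracle risk, which measures how well a group of nodes can predict one another. We (ii) place a gate on each node before filtering, and choose the gates so that the filter has low rank. We (iii) prove that the gates of a mutually predictable group stay open, which gives an oracle inequality. We (iv) derive minimax rates from this inequality and prove matching lower bounds.

Our results are the following.

- **C1. An oracle inequality for every graph.** A polynomial-time estimator matches the local oracle risk of each node, up to a constant factor and an additive logarithmic term (Theorem 1). In a dense graph, a node in a community of size $m$ has mean squared error $O(1/m+\log n/n)$, with no assumption on the other nodes.
- **C2. The row-wise minimax rate.** For the class of Zhang et al. (2017), the rate is $n^{-2/3}+1/(n\delta)$, with no logarithmic factor (Theorem 2).
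- **C3. General smoothness and sparsity.** We determine the worst-row rate for every Hölder exponent and latent dimension. We also determine the rate at a given node for all sparsity levels down to bounded degree. The estimator does not need to know the smoothness or the dimension.

### 1.1 Literature review

**Graphon estimation.** Under the averaged loss, minimax rates are due to Gao et al. (2015) and Klopp et al. (2017). Singular value thresholding (Chatterjee, 2015) attains the slower rate $(n\rho)^{-2\gamma/(2\gamma+\nu)}$, for smoothness $\gamma$, latent dimension $\nu$ and edge density $\rho$ (Xu, 2018). Luo and Gao (2024) give evidence that efficient methods cannot reach the averaged minimax rate. We show that Xu's exponent is exactly minimax for the row-wise loss, so this loss has no computational gap.

**Row-wise guarantees.** Neighborhood smoothing has recently been extended to confidence intervals, multilayer networks and time-varying networks (Aalipur and Kilby, 2026; He et al., 2026; Lee et al., 2026). To our knowledge, its row-wise rate for a single piecewise Lipschitz graphon has not been improved. Row-wise perturbation bounds for spectral methods (Cape et al., 2019; Abbe et al., 2020) depend on eigengaps of the whole matrix. Appendix C credits the techniques that we borrow.

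## 2 Denoising a Node with an Oracle Smoother

**Problem Setup.** Let $n\ge3$ and $\rho\in[1/n,1]$, and let $P\in[0,\rho]^{n\times n}$ be symmetric. We observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries $A_{jk}\sim\mathrm{Bernoulli}(P_{jk})$ for $j<k$. The bound $\rho$ is known, and $\rho=1$ is the dense case.

We write $P_i$ and $A_i$ for the $i$th rows, viewed as column vectors. The vector $\bar P_i=\mathbb EA_i$ equals $P_i$ except for a zero in position $i$. The loss at node $i$ is $\|\hat P_i-P_i\|^2$. Constants $c,C$ may change from line to line. They are absolute except in Theorem 2 and its proof.

A linear smoother estimates $P_j$ by $\sum_ka_kA_k$, with fixed weights $a$. We score it by its squared bias plus a variance term:

$$
r_j(a)=\Big\|P_j-\sum_ka_kP_k\Big\|^2+n\rho\|a\|^2 .
$$

An oracle that knows $P$ picks a group $\mathcal N$ containing $i$, and smooths each member using only members of the group. The **local oracle risk** is

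$$
R_i=\min_{\mathcal N\ni i}\ \max_{j\in\mathcal N}\ \min_{\operatorname{supp}(a)\subseteq\mathcal N}r_j(a).
\tag{1}
$$

Taking $a=0$ shows that $R_i\le n\rho^2$. The definition covers three familiar oracles.

1. **Nearest neighbors.** Let $\Delta_m(i)$ be the distance from $P_i$ to its $m$th nearest row of $P$, counting itself. Uniform weights on these $m$ rows give
$$
R_i\le\min_m\big\{4\Delta_m(i)^2+n\rho/m\big\}.
\tag{2}
$$
2. **Locally low rank groups.** Suppose that the rows in $\mathcal N\ni i$ form a matrix whose column space has an orthogonal projector with diagonal entries at most $\kappa$. Using the rows of this projector as weights gives $R_i\le n\rho\kappa$.
3. **Local polynomials.** If the nodes have latent positions, the weights may be those of local polynomial regression on the positions. We use this oracle in Section 4.

The maximum over the group in (1) cannot be dropped, and a guarantee for all nodes at once must pay an additive logarithm. Both facts are proved in Appendix B.1.

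**Proposition 1.** *Let $\rho=1$. For infinitely many $n$, the following hold.*

*(a) There is a family of matrices with $\min_ar_1(a)\le C$ on which every estimator has $\sup_P\mathbb E\|\hat P_1-P_1\|^2\ge c\sqrt n$.*

*(b) There is a family with $\max_iR_i\le C$ on which every estimator has $\sup_P\mathbb E\max_i\|\hat P_i-P_i\|^2\ge c\log n$.*

## 3 How Gating Can Localize the Spectrum

**Problem Setup.** Fix a node $i$ and delete it. Split the other nodes into sets $S$ and $S'$ by independent fair coins. For $k\in S$, let $y_k$ be the restriction of $A_k$ to $S'$. Given the split, these vectors are independent of one another and of $A_i$. For gates $w\in(0,1]^S$, define

$$
G(w)=\frac1{n\rho}\sum_{k\in S}w_ky_ky_k^\top .
$$

Let $\Pi_{S'}$ project onto the eigenvectors of $G(w)$ with eigenvalue larger than $3$. If $y_i$ is the restriction of $A_i$ to $S'$, then

$$
\Pi_{S'}y_i=\sum_{k\in S}\alpha_{ik}y_k,
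\qquad
\alpha_{ik}=\frac{w_k}{n\rho}\,y_i^\top\eta(G(w))\,y_k,
\qquad
\eta(x)=\frac{\mathbf 1\{x>3\}}x .
$$

This is an attention layer with spectrally filtered scores and no softmax normalization. It remains to choose the gates.

### 3.1 A Convex Program Controls the Rank

Fix a budget $d\in[1,n\rho]$ and put $\tau=d/n\le1$. For $x\ge0$, define

$$
b(x)=\max\Big\{1-x,\ \frac\tau2+\sqrt{\tau x+\frac{\tau^2}4}\Big\},
\qquad
\phi(x)=\log\big(x+b(x)\big)+\frac\tau{b(x)} .
$$

For small $\tau$, the function $\phi$ equals the barrier $\tau/(1-x)$ until $x$ is close to $1$, and then grows like $\log x$. The barrier will absorb the noise of a row, and the logarithm will absorb its signal. With $\Phi(G)=\operatorname{tr}\phi(G)$, we maximize

$$
J_S(w)=\sum_{k\in S}\log w_k-\frac1\tau\Phi(G(w)),
\qquad w\in(0,1]^S .
\tag{3}
$$

Call $w$ *near-optimal* if $J_S(w)\ge\max J_S-1$. The next two lemmas are deterministic. Their proofs are in Appendices B.2 and B.3.

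**Lemma 1 (Low rank).** *The objective (3) is concave in $(\log w_k)_{k\in S}$, and near-optimal gates can be computed in polynomial time. For any such gates, $\operatorname{rank}\Pi_{S'}\le4d$.*

**Lemma 2 (Open gates).** *Let $w$ be near-optimal and let $k\in S$. Let $G'$ be the matrix $G$ at an exact maximizer of $J_{S\setminus\{k\}}$, and let $Q=I+b(G')^{-2}$. Then $\operatorname{tr}Q\le7n$ and $\|Q\|\le2n/d$. Moreover, for every decomposition $y_k=\mu+\xi$,*

$$
\frac1{w_k}\le e^2\Big(1+\frac4{\rho d}\,\mu^\top(I+G')^{-1}\mu+\frac4{n\rho}\,\xi^\top Q\xi\Big).
$$

We apply Lemma 2 with $\mu=\mathbb Ey_k$. The matrix $Q$ does not depend on $y_k$, so the noise term has bounded mean. The signal term is small if the nodes that predict $k$ have open gates in the program without $k$. This gives a recursion over deleted nodes, which contracts once $\rho d$ is a large multiple of $R_i$.

### 3.2 From Open Gates to an Oracle Inequality

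Exchange the roles of $S$ and $S'$ to obtain $\Pi_S$. Let $\Pi=\Pi_S\oplus\Pi_{S'}$, extended by zero in coordinate $i$. It has rank at most $8d$. The next result, proved in Appendix B.4, shows that it nearly preserves the clean row.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $\rho d\ge2C_0R_i$, and that either $s=1$ or $1\le s\le\rho d$. Then*

$$
\mathbb E_{\rm split}\Big(\mathbb E_A\|(I-\Pi)\bar P_i\|^{2s}\Big)^{1/s}\le32C_0R_i .
$$

The full estimator selects the budget from the data. It uses $T$ independent splits and treats each node $i$ as follows.

1. For each split and each $d\in\{1,2,4,\dots\}\cap[1,n\rho]$, compute $\Pi$.
2. Set to zero every row and column $k$ of $\Pi$ with $\Pi_{kk}>\rho$. Call the result $H$ and put $d_H=d$. Add the candidate $H=0$ with $d_H=0$.
3. Choose the candidate $\hat H$ that minimizes $\|A_i-HA_i\|^2+40\rho d_H$.
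4. Let $\hat P_i$ be $\hat HA_i$ with its entries clipped to $[0,\rho]$.

**Theorem 1 (Local oracle inequality).** *The estimator runs in polynomial time, and the following hold for every symmetric $P\in[0,\rho]^{n\times n}$.*

*(a) With $T=1$, every node $i$ satisfies*
$$
\mathbb E\|\hat P_i-P_i\|^2\le C\big(R_i+\rho\log(2n\rho)\big).
$$

*(b) With $T=\lceil4\log_2n\rceil$, with probability at least $1-n^{-2}$,*
$$
\|\hat P_i-P_i\|^2\le C(R_i+\log n)\qquad\text{for all }i .
$$

The proof is in Appendix B.5.

**Remark 1.** In the dense case, (2) and Theorem 1 give, simultaneously for all nodes,

$$
\frac1n\|\hat P_i-P_i\|^2\le C\min_m\Big\{\frac{\Delta_m(i)^2}n+\frac1m\Big\}+C\frac{\log n}n .
$$

The minimum is the usual bias–variance bound for averaging over the true nearest neighbors. Not knowing the neighbors therefore costs a constant factor and an additive $\log n/n$, rather than $\sqrt{\log n/n}$. By Proposition 1(b), the additive term in Theorem 1(b) is necessary.

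## 4 Minimax Rates for Graphons

**Problem Setup.** Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]^\nu$, and let $P_{jk}=\rho f(u_j,u_k)$. The graphon $f$ is symmetric with values in $[0,1]$. The positions $u_j$ are not observed.

Call a function $g$ *$(\gamma,L)$-Hölder* on a box if, for each $u_0$ in the box, some polynomial $p$ of degree less than $\gamma$ satisfies $|g(u)-p(u)|\le L\|u-u_0\|_\infty^\gamma$ throughout the box.

**Assumption 1.** *There is a partition of $[0,1]$ into intervals of length at least $\delta$ such that, for every $v$, the function $f(\cdot,v)$ is $(\gamma,L)$-Hölder on each product of $\nu$ of these intervals.*

Let $\mathcal F$ be the class of such graphons, and define

$$
\psi=\min\Big\{1,\ (n\rho)^{-\frac{2\gamma}{2\gamma+\nu}}+\frac1{n\rho\,\delta^\nu}\Big\}.
$$

**Theorem 2 (Row-wise minimax rates).** *Fix $\gamma,L>0$ and an integer $\nu\ge1$. For all sufficiently large $n$, all $\rho\in[1/n,1]$ and all $\delta\in(0,1]$, the following hold with constants depending only on $\gamma,L,\nu$.*

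*(a) At a given node,*
$$
\inf_{\hat P}\sup_{f\in\mathcal F}\sup_{u}\ \mathbb E\Big[\frac{\|\hat P_1-P_1\|^2}{n\rho^2}\,\Big|\,u_1=u\Big]\asymp\psi .
$$

*(b) If $n\delta^\nu\ge C\log n$ and $n\rho^2\psi\ge\log n$, then*
$$
\inf_{\hat P}\sup_{f\in\mathcal F}\ \mathbb E\max_i\frac{\|\hat P_i-P_i\|^2}{n\rho^2}\asymp\psi .
$$

*The infima are over all estimators. The estimator of Theorem 1 attains both rates without knowing $\gamma,L,\nu$ or $\delta$.*

The proof is in Appendix B.6. The condition $n\rho^2\psi\ge\log n$ holds automatically when $\rho=1$ and $n$ is large.

**Remark 2.** The setting of Zhang et al. (2017) is $\gamma=\nu=\rho=1$, where

$$
\psi\asymp n^{-2/3}+\frac1{n\delta}.
$$

Their upper bound allows pieces whose length approaches $\sqrt{\log n/n}$. At that boundary, $\psi\asymp(n\log n)^{-1/2}$, so the gap closes at its lower end. For pieces of larger order the rate is strictly faster, and their lower bound must be read as a statement about the boundary case. For $\delta\ge n^{-1/3}$, which includes all Lipschitz graphons, the rate is $n^{-2/3}$.

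## 5 Conclusions

We determined the row-wise minimax rate for piecewise smooth graphons and attained it in polynomial time. The rate follows from a guarantee that needs no graphon: a node can be denoised as accurately as its group can predict itself, regardless of the remaining nodes. Spectrally filtered attention supplies the projection, and the gates prevent unrelated parts of the graph from raising its rank.

## A Limitations and Future Directions

The additive term in Theorem 1(b) does not shrink with $\rho$. We therefore do not determine the worst-row rate when $n\rho^2\psi<\log n$, although Theorem 2(a) gives the rate at each node in that regime.

The estimator needs an upper bound $\rho$ on the edge probabilities, and its output need not be symmetric. It solves separate convex programs for each node. We have not optimized its running time or constants, and we report no experiments.

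## B Proofs

We use two standard tools.

**Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $F$ is a convex $K$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(F>\mathbb EF+Kt)\le e^{-t^2/2}$. For $F\ge0$ and $s\ge1$, integrating this bound gives

$$
\|F^2\|_{L^s}\le2\,\mathbb EF^2+4K^2s .
\tag{4}
$$

**The two-point bound.** Suppose that a parameter equals $\theta_0\pm\Delta$ with equal probability, and that the two data distributions have Kullback–Leibler divergence at most $\kappa<2$. By Pinsker's inequality, every estimator has mean squared error at least $(1-\sqrt{\kappa/2})\Delta^2$. For Bernoulli variables we use $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

### B.1 Proof of Proposition 1

(a) Let $k\ge4$ be a power of two and let $n=k^2+1$. Let $M$ be the symmetric Sylvester–Hadamard matrix of order $k$, so that $M^2=kI$ and $M\mathbf 1=ke_1$. Divide nodes $2,\dots,n$ into $k$ blocks of size $k$, with block probabilities $B=\frac12\mathbf 1\mathbf 1^\top+\frac14M$.

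For $\omega\in\{0\}\times\{\pm1\}^{k-1}$, put $\alpha=\mathbf 1/k+k^{-3/2}M\omega$. Connect node 1 to the blocks with probabilities

$$
B\alpha=\tfrac12\mathbf 1+\tfrac14e_1+\frac{\omega}{4\sqrt k}.
$$

Give weight $\alpha_l/k$ to each node of block $l$. These weights satisfy $\|a\|^2\le2/k^2$. They reproduce $P_1$ except in the diagonal entry, where the error is $O(1)$. Hence $r_1(a)\le C$.

Flipping $\omega_l$ changes $k$ edge probabilities by $1/(2\sqrt k)$, which gives divergence at most $4/3$. Under uniform signs, the two-point bound gives a loss of at least $c$ on each of the $k-1$ blocks.

(b) Fix a set $U_0$ of $\lfloor n/2\rfloor$ nodes. For $v\notin U_0$, let $U=U_0\cup\{v\}$ and

$$
P_{jk}=\tfrac12+\varepsilon\big(\mathbf 1_U(j)+\mathbf 1_U(k)\big),
\qquad \varepsilon^2=c\log n/n .
$$

There are two classes of identical rows, each of size at least $n/3$, so (2) gives $R_i\le3$. Any two of these models have divergence at most $Cn\varepsilon^2$, and they differ in some row by squared distance at least $(n-2)\varepsilon^2$. There are at least $n/2$ models, so Fano's inequality gives the claim for small $c$. ∎

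### B.2 Proof of Lemma 1

**Properties of $\phi$.** On $z>x$, the derivative of $\log z+\tau/(z-x)$ has the sign of $(z-x)^2/z-\tau$. This expression increases in $z$ and vanishes at $z_0=x+\tau/2+\sqrt{\tau x+\tau^2/4}$. Therefore

$$
\phi(x)=\min_{z\ge1,\ z>x}\Big\{\log z+\frac\tau{z-x}\Big\},
\tag{5}
$$

with minimizer $z=\max\{1,z_0\}=x+b(x)$. In particular $b(x)^2\ge\tau z\ge\tau$. Differentiating on the two branches shows that $\phi$ is continuously differentiable, with

$$
\phi'(x)=\tau/b(x)^2\in(0,1].
\tag{6}
$$

If $x\ge1$, then $\phi'(x)=1/z_0$ and $\sqrt{z_0}\le\sqrt x+\sqrt\tau\le2\sqrt x$. If $x\le1/2$, then $b(x)\ge1/2$. Hence

$$
x\phi'(x)\ge\tfrac14\quad(x\ge1),
\qquad
\phi'(x)\le4\tau+2x\phi'(x)\quad(x\ge0).
\tag{7}
$$

**Concavity.** By (5),

$$
\phi(e^t)=\min_{\beta\in\mathbb R}\big\{\max\{0,\log(e^t+e^\beta)\}+\tau e^{-\beta}\big\}.
$$

The expression in braces is jointly convex in $(t,\beta)$. Thus $t\mapsto\phi(e^t)$ is convex and nondecreasing.

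Write $w_k=e^{\theta_k}$ and fix $\varepsilon>0$. Let $x_1(\theta)\ge x_2(\theta)\ge\cdots$ be the eigenvalues of $G(w)+\varepsilon I$. For each $l$,

$$
\sum_{a\le l}\log x_a(\theta)=\max_{V^\top V=I_l}\log\det\big(V^\top(G(w)+\varepsilon I)V\big).
$$

By the Cauchy–Binet formula, each determinant is a polynomial in $w$ with nonnegative coefficients. Its logarithm is therefore convex in $\theta$, and so is the maximum.

It follows that $\log x(\frac{\theta+\theta'}2)$ is weakly majorized by $\frac12(\log x(\theta)+\log x(\theta'))$. Summing a convex nondecreasing function over coordinates preserves this order (Bhatia, 1997, Chapter II). Hence $\sum_a\phi(x_a(\theta))$ is convex in $\theta$. Letting $\varepsilon\to0$ proves that (3) is concave in $\theta$.

**Computation.** A maximizer exists because $\Phi$ is continuous and nonnegative. Using (6), $\|y_k\|^2\le n$ and $\rho d\ge1/n$, we have

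$$
\frac{\partial J_S}{\partial\theta_k}=1-\frac{w_k}{\rho d}\,y_k^\top\phi'(G)y_k\in[1-n^2w_k,\ 1].
$$

Every maximizer therefore lies in the box $\theta\in[-2\log n,0]^S$, on which the gradient has polynomially bounded norm. Projected gradient ascent with averaging reaches additive accuracy $1$ in polynomially many steps. Each step needs one eigendecomposition.

**Rank.** If $w$ is near-optimal, then $J_S(w/e)\le J_S(w)+1$. Writing $G=G(w)$, this gives

$$
\Phi(G)-\Phi(G/e)\le\tau(|S|+1)\le d .
$$

Every eigenvalue contributes a nonnegative amount to the left side. By (7), an eigenvalue $x>3$ contributes $\int_{x/e}^x\phi'\ge1/4$. There are thus at most $4d$ such eigenvalues. ∎

### B.3 Proof of Lemma 2

**A variational formula.** For every $G\succeq0$, and every $\Sigma$ with $\Sigma\succeq I$ and $\Sigma\succ G$,

$$
\Phi(G)\le\log\det\Sigma+\tau\operatorname{tr}(\Sigma-G)^{-1},
\tag{8}
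$$

with equality at $\Sigma=G+b(G)$.

To see this, let $z_a$ and $x_a$ be the decreasingly ordered eigenvalues of $\Sigma$ and $G$. Then $z_a\ge1$ and $z_a>x_a$. Lidskii's theorem states that $(z_a-x_a)_a$ is majorized by the eigenvalues of $\Sigma-G$ (Bhatia, 1997, Chapter III). Since $1/t$ is convex, $\operatorname{tr}(\Sigma-G)^{-1}\ge\sum_a(z_a-x_a)^{-1}$. Now (8) follows from (5).

**Bounds on $Q$.** Let $w'$ be the maximizer that defines $G'$, and let $x_a$ now denote the eigenvalues of $G'$. Scaling $w'$ down is feasible and cannot increase the objective. Differentiating along this scaling gives $\sum_ax_a\phi'(x_a)\le\tau n$.

Put $B=b(G')$. By (6) and (7),

$$
\operatorname{tr}B^{-2}=\frac1\tau\sum_a\phi'(x_a)\le6n,
\qquad
\|B^{-2}\|\le\frac1\tau .
$$

These give the stated bounds on $Q=I+B^{-2}$. Also $B^{-1}\preceq Q$.

**Inserting node $k$.** Put $h=\mu/\sqrt{n\rho}$ and $g=\xi/\sqrt{n\rho}$, and define

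$$
Z=\frac1\tau h^\top(I+G')^{-1}h+g^\top Qg,
\qquad
t=\frac1{1+4Z}.
$$

Giving node $k$ the gate $t$ changes $G'$ to $G''=G'+t(h+g)(h+g)^\top$. Let $\Sigma=G'+B$ and $\Sigma''=\Sigma+2thh^\top$. Then $\Sigma''\succeq I$, and

$$
\Sigma''-G''\succeq B-2tgg^\top,
\qquad
2t\,g^\top B^{-1}g\le2tZ\le\tfrac12 .
$$

Thus $\Sigma''$ is feasible in (8) for $G''$. The matrix determinant lemma and the Sherman–Morrison formula give

$$
\Phi(G'')-\Phi(G')\le\log(1+2t\,h^\top\Sigma^{-1}h)+\tau\,\frac{2t\,g^\top B^{-2}g}{1-2t\,g^\top B^{-1}g}.
$$

Since $x+b(x)\ge\max\{1,x\}$, we have $\Sigma\succeq(I+G')/2$. The right side is therefore at most $4t\tau Z\le\tau$. Writing $J'=\max J_{S\setminus\{k\}}$, we obtain

$$
J_S(w)\ge\max J_S-1\ge J'+\log t-2 .
$$

On the other hand, $\Phi$ is monotone in the semidefinite order, so removing node $k$ gives $J_S(w)\le\log w_k+J'$. Hence $w_k\ge e^{-2}t$, which is the claim. ∎

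### B.4 Proof of Proposition 2

Write $R=R_i$. Fix a group $\mathcal N$ that attains (1), together with optimal weights for each of its members. For a nonnegative random variable $Y$, let

$$
[Y]=\mathbb E_{\rm split}(\mathbb E_AY^s)^{1/s}.
$$

This functional is monotone, homogeneous and subadditive.

Let $\epsilon_k=\mathbf 1\{k\in S\}$. For every node $k$, let $\mu_k$ be the restriction of $P_k$ to $S'$. For $k\in S$, let $\xi_k=y_k-\mu_k$.

Consider sets $D$ with $i\in D\subseteq\mathcal N$. For $D=\{i\}$, let $w^D$ be the gates used by the estimator. For larger $D$, let $w^D$ be an exact maximizer of $J_{S\setminus D}$, chosen using only the rows in $S\setminus D$. The column set is $S'$ in every case. Let $G^D$ be the corresponding matrix, and define

$$
\Lambda_j^D=\mu_j^\top(I+G^D)^{-1}\mu_j,
\qquad
X_\ell=\max_{|D|=\ell,\ j\in D}\ [\Lambda_j^D].
$$

Set $X_{|\mathcal N|+1}=0$. We will prove the recursion

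$$
X_\ell\le C_0R\Big(\ell+\frac{X_{\ell+1}}{\rho d}\Big).
\tag{9}
$$

Fix $D$ of size $\ell$ and $j\in D$. Let $a$ be the oracle weights for $j$, so that $r_j(a)\le R$. Put $c_k=2\epsilon_ka_k$ for $k\in\mathcal N\setminus D$, and $c_k=0$ otherwise.

We use the ridge identity

$$
\mu^\top(I+MM^\top)^{-1}\mu=\min_v\{\|\mu-Mv\|^2+\|v\|^2\}.
$$

Apply it to the matrix $M$ with columns $\sqrt{w_k^D/(n\rho)}\,y_k$, for $k\in S\setminus D$. This gives

$$
\Lambda_j^D\le2\Big\|P_j-\sum_kc_kP_k\Big\|^2+2\Big\|\sum_kc_k\xi_k\Big\|^2+4n\rho\sum_{k\in\mathcal N\setminus D}a_k^2\,\frac{\epsilon_k}{w_k^D},
\tag{10}
$$

where terms with $\epsilon_k=0$ are omitted. We bound the three terms in turn.

**Bias.** The first term depends only on the split. Each $2\epsilon_k$ has mean $1$ and variance $1$, and $\|P_k\|^2\le n\rho$. Therefore

$$
\mathbb E_{\rm split}\Big\|P_j-\sum_kc_kP_k\Big\|^2
=\Big\|P_j-\sum_{k\notin D}a_kP_k\Big\|^2+\sum_{k\notin D}a_k^2\|P_k\|^2
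\le(2R+2\ell R)+R .
$$

Here we used $\|\sum_{k\in D}a_kP_k\|^2\le\ell\,n\rho\|a\|^2\le\ell R$.

**Noise.** Given the split, $\|\sum_kc_k\xi_k\|$ is a convex $\|c\|$-Lipschitz function of the independent entries in the block $S\times S'$. Its second moment is at most $n\rho\|c\|^2$. Since $s\le n\rho$ and $\|c\|\le2\|a\|$, inequality (4) gives

$$
\Big[\big\|\textstyle\sum_kc_k\xi_k\big\|^2\Big]\le24\,n\rho\|a\|^2\le24R .
$$

**Gates.** Fix the split and a node $k\in(\mathcal N\cap S)\setminus D$. Apply Lemma 2 to the row set $S\setminus D$, with $G'=G^{D\cup\{k\}}$. The resulting matrix $Q$ is independent of $\xi_k$.

If $s=1$, then $\mathbb E_A\,\xi_k^\top Q\xi_k\le7n\rho$. If $s\le\rho d$, apply (4) to $\|Q^{1/2}\xi_k\|$, conditionally on $Q$. This gives

$$
\|\xi_k^\top Q\xi_k\|_{L^s}\le14n\rho+8sn/d\le22n\rho .
$$

In both cases, averaging over the split yields

$$
\Big[\frac{\epsilon_k}{w_k^D}\Big]\le e^2\Big(89+\frac{4\,[\Lambda_k^{D\cup\{k\}}]}{\rho d}\Big)\le e^2\Big(89+\frac{4X_{\ell+1}}{\rho d}\Big).
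$$

Since $n\rho\|a\|^2\le R$, substituting the three bounds into (10) proves (9). When $D=\mathcal N$ the last sum in (10) is empty, so (9) also holds for $\ell=|\mathcal N|$.

**Conclusion.** If $\rho d\ge2C_0R$, then $X_\ell\le C_0R\ell+X_{\ell+1}/2$. Hence

$$
X_1\le C_0R\sum_{\ell\ge1}\ell\,2^{1-\ell}=4C_0R .
$$

By the definition of the projector, $I-\Pi_{S'}\preceq4(I+G^{\{i\}})^{-1}$. Thus $[\|(I-\Pi_{S'})\mu_i\|^2]\le16C_0R$. The same bound holds with $S$ and $S'$ exchanged, and adding the two proves the proposition. ∎

### B.5 Proof of Theorem 1

The running time follows from Lemma 1. Fix $i$, and write $\mu=\bar P_i$ and $\xi=A_i-\mu$. The collection of candidates is independent of $\xi$.

**The candidates.** Each nonzero candidate has the form $H=M\Pi M$, where $M$ is a coordinate projector that removes at most $8d_H/\rho$ coordinates. Thus

$$
0\preceq H\preceq I,\qquad \operatorname{tr}H\le8d_H,\qquad H_{kk}\le\rho .
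$$

Since $\|\mu-M\mu\|^2\le8\rho d_H$, the triangle inequality gives

$$
\|H\mu-\mu\|\le\|(I-\Pi)\mu\|+2\sqrt{8\rho d_H}.
\tag{11}
$$

**Selection.** Define

$$
v_H=H\mu-\mu,\qquad q_H=\xi^\top H\xi,\qquad e_H=\frac{\langle\xi,v_H\rangle^2}{\|v_H\|^2},\qquad \mathcal L_H=\|HA_i-\mu\|^2,
$$

with $e_H=0$ if $v_H=0$. Let

$$
N=\max_H\big\{(q_H-16\rho d_H)_++e_H\big\}.
$$

After subtracting $\|\xi\|^2$, the selection criterion equals

$$
\Gamma_H=\mathcal L_H-2\langle\xi,v_H\rangle-2q_H+40\rho d_H .
$$

Since $\|H\xi\|^2\le q_H$, we have $\mathcal L_H\le2\|v_H\|^2+2q_H$ and $\|v_H\|^2\le2\mathcal L_H+2q_H$. Also $2|\langle\xi,v_H\rangle|\le\|v_H\|^2/4+4e_H$. These inequalities imply

$$
\tfrac12\mathcal L_H-4N\le\Gamma_H\le3\|v_H\|^2+40\rho d_H+4N .
$$

Clipping cannot increase the loss, and the diagonal entry contributes at most $\rho^2$. Since $\hat H$ minimizes $\Gamma_H$, every candidate $H$ satisfies

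$$
\|\hat P_i-P_i\|^2\le6\|v_H\|^2+80\rho d_H+16N+\rho^2 .
\tag{12}
$$

**Proof of (a).** Condition on the candidates. Then $\mathbb Ee_H\le\rho$ and $\mathbb Eq_H\le8\rho d_H$. Since $\mathbb E\xi_k^4\le\rho$,

$$
\operatorname{Var}q_H\le\rho\sum_kH_{kk}^2+2\rho^2\|H\|_F^2\le24\rho^2d_H .
$$

For $d_H>0$, the inequality $(x-t)_+\le x^2/(4t)$ with $t=8\rho d_H$ gives $\mathbb E(q_H-16\rho d_H)_+\le\rho$. For $d_H=0$ this term vanishes. There are at most $2+\log_2(n\rho)$ candidates, so $\mathbb EN\le C\rho\log(2n\rho)$.

Let $d$ be the smallest budget in the grid with $\rho d\ge2C_0R_i$. Then $\rho d\le\rho+4C_0R_i$. The claim follows from (11), (12) and Proposition 2 with $s=1$. If no such budget exists, then $n\rho^2\le4C_0R_i$, and we use $H=0$ in (12).

**Proof of (b).** Both $\sqrt{q_H}$ and $\sqrt{e_H}$ are convex and $1$-Lipschitz in $\xi$. Their means are at most $\sqrt{8\rho d_H}$ and $1$, respectively. Convex concentration and a union bound over the $O(\log^2n)$ candidates give $N\le C\log n$, except with probability $n^{-4}$.

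Put $s=4\log n$, and let $d$ be the smallest budget in the grid with $\rho d\ge\max\{2C_0R_i,s\}$. If none exists, then $n\rho^2\le C(R_i+\log n)$ and $H=0$ suffices. Otherwise $\rho d\le C(R_i+\log n)$.

Call a split *good* if

$$
\big(\mathbb E_A\|(I-\Pi)\mu\|^{2s}\big)^{1/s}\le64C_0R_i .
$$

This property does not depend on $A$. By Proposition 2 and Markov's inequality, it has probability at least $1/2$. Some split is therefore good, except with probability $2^{-T}\le n^{-4}$.

For the first good split, Markov's inequality gives $\|(I-\Pi)\mu\|^2\le64eC_0R_i$, except with probability $e^{-s}=n^{-4}$. Now (11) and (12) give the bound at node $i$. The total failure probability over all nodes is at most $3n^{-3}\le n^{-2}$. ∎

### B.6 Proof of Theorem 2

**Upper bounds.** Let $h=\min\{\delta,(n\rho)^{-1/(2\gamma+\nu)}\}$. Refine the partition in Assumption 1 into intervals with lengths in $[h,2h]$, and call their products *cells*.

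Let $q$ be the dimension of the space of polynomials in $\nu$ variables of degree less than $\gamma$. Choose $q$ interior points of the unit cube at which interpolation in this space is unique. By continuity, they have disjoint neighborhoods $U_1,\dots,U_q$ with the following property. For any choice of one point from each neighborhood, interpolation is unique, and the Lagrange basis is bounded by $C$ on the cube.

Map these neighborhoods affinely into a cell. By a Chernoff bound, the smallest number $m$ of nodes in any of the $q$ images is at least $cnh^\nu$, except with probability $Ce^{-cnh^\nu}$. This also holds conditionally on $u_1$.

On this event, let $\mathcal N$ be the set of nodes in the cell. Form $m$ disjoint tuples, each with one node from every image. For $j\in\mathcal N$, average over the tuples the Lagrange weights for evaluation at $u_j$. The resulting weights reproduce polynomials of degree less than $\gamma$, and they satisfy $\|a\|_1\le C$ and $\|a\|^2\le C/m$.

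By the Hölder condition, each entry of $P_j-\sum_ka_kP_k$ is at most $C\rho h^\gamma$ in absolute value. Every node $i$ in the cell therefore has

$$
\frac{R_i}{n\rho^2}\le\min\Big\{1,\ Ch^{2\gamma}+\frac C{n\rho h^\nu}\Big\}\le C\psi .
$$

For (a), apply Theorem 1(a) conditionally on the positions. Clipping bounds the normalized loss by $1$, so the exceptional event contributes at most $\min\{1,C/(nh^\nu)\}\le C\psi$. The additive term satisfies $\log(2n\rho)/(n\rho)\le C\psi$.

For (b), the hypotheses imply $nh^\nu\ge C\log n$ for large $n$. There are at most $n$ cells, so the bound on $R_i$ holds for all nodes except with probability $1/n$. Now apply Theorem 1(b). Its additive term is at most $C\psi$ after normalization, by hypothesis. The failure events contribute $O(1/n)\le C\psi$.

**Lower bounds.** Fix a nonzero smooth function $\chi:[0,1]^\nu\to[-1,1]$ that depends only on the first coordinate $t$. Require that it vanish for $t\le1/2$, and that it change sign under the reflection $t\mapsto3/2-t$ of $[1/2,1]$.

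Let $h\le1/2$ satisfy $n\rho h^\nu\ge2^{-\nu}$. Let $\beta$ take values in $[0,1]$, equal $1$ on $[0,h/2]^\nu$, and vanish outside $[0,h)^\nu$. For a small constant $c_1$, define

$$
f(u,v)=\tfrac12+\varepsilon\big(\beta(u)\chi(v)+\chi(u)\beta(v)\big),
\qquad
\varepsilon^2=\frac{c_1}{n\rho h^\nu}.
$$

This graphon takes values in $[1/4,3/4]$. We use two choices of $h$ and $\beta$.

1. Take $h=\frac12(n\rho)^{-1/(2\gamma+\nu)}$, and let $\beta$ be a fixed smooth bump rescaled by $h$. Then $\varepsilon$ is a small multiple of $h^\gamma$, so $f\in\mathcal F$ with a single piece. Here $\varepsilon^2\asymp(n\rho)^{-2\gamma/(2\gamma+\nu)}$.
2. If $\delta\le1/2$, take $h=\max\{\delta,\frac12(n\rho)^{-1/\nu}\}$, and let $\beta$ be the indicator of $[0,h)^\nu$. Then $f\in\mathcal F$ with pieces $[0,h)$ and $[h,1]$. Here $\varepsilon^2\asymp\min\{1,1/(n\rho\delta^\nu)\}$.

If $\delta>1/2$, the first choice already has $\varepsilon^2\ge c\psi$. In every case, one of the choices therefore has $\varepsilon^2\ge c\psi$. It remains to prove a lower bound of $c\varepsilon^2$.

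Reveal all positions to the estimator, except that a position with first coordinate above $1/2$ is revealed only up to the reflection. Given this information, the signs of the nonzero values $\chi(u_k)$ are independent and uniform, and they determine $P$.

Let $m_0$ be the number of nodes in $[0,h)^\nu$. Consider the event on which:

- some node $i$ lies in $[0,h/2]^\nu$;
- $m_0\le C_2nh^\nu$;
- $\sum_k\chi(u_k)^2\ge c_2n$.

This event, and the first such node $i$, are determined by the revealed information. Since $nh^\nu\ge2^{-\nu}$, the first condition has probability bounded below. By Markov's inequality and the law of large numbers, the whole event has probability at least $c$ for suitable $C_2,c_2$ and large $n$. The same is true conditionally on $u_1=0$, in which case $i=1$.

Flipping the sign of $\chi(u_k)$ changes at most $m_0$ edge probabilities, each by at most $2\rho\varepsilon$. On the event above, the divergence is at most

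$$
64m_0\rho\varepsilon^2\le64C_2c_1\le\tfrac12
$$

for small $c_1$. The two possible values of $P_{ik}$ are $\rho/2\pm\rho\varepsilon|\chi(u_k)|$. Apply the two-point bound conditionally on the other signs, and sum over $k$. This gives

$$
\mathbb E\big[\|\hat P_i-P_i\|^2\,\big|\,\text{revealed information}\big]\ge\tfrac12\rho^2\varepsilon^2\sum_k\chi(u_k)^2\ge c\,n\rho^2\varepsilon^2 .
$$

Taking expectations proves the lower bound in (b). Doing so conditionally on $u_1=0$ proves the lower bound in (a). ∎

## C Related Work

### C.1 Reweighting and barrier methods

Reweighting vectors through a log-determinant underlies Tyler's scatter estimator (Tyler, 1987) and robust subspace recovery (Hardt and Moitra, 2013). Cohen et al. (2015) downweight rows to cap their leverage scores. The resolvent barrier and its rank-one update come from Batson et al. (2012), and Srivastava and Vershynin (2013) applied them to random vectors.

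The potential $\Phi$ joins these two devices through (8). This allows the noise of a row to be as large as its signal without being charged to the log-determinant.

### C.2 Estimation among arbitrary other rows

List-decodable mean estimation recovers the mean of an $\alpha$-fraction of the data with squared error of order $\sigma^2/\alpha$, up to logarithmic factors in some algorithms (Charikar et al., 2017; Diakonikolas et al., 2021). Here $\sigma^2$ bounds the empirical covariance of that fraction. The second of these papers also reduces the problem to a subspace of dimension $O(1/\alpha)$.

For $m$ dense rows in dimension $n$, one has $\alpha=m/n$ and $\sigma^2\asymp n/m$. A direct application thus gives squared error $(n/m)^2$, whereas Theorem 1 gives $n/m+\log n$. The improvement uses the independence of the other rows from the noise of the group, which those works do not assume.

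### C.3 Splitting and selection

Projecting one part of a graph onto a subspace learned from another part goes back to McSherry (2001). Leave-one-out comparisons are standard in row-wise spectral analysis (Abbe et al., 2020). Our choice among the candidates is penalized model selection in the style of Birgé and Massart (2001).
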